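\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Interacting bursty task lists: a sharp criterion for self-sustained activity and information flow at weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A move-to-front task list with decreasing power-law priorities produces bursty time series with an interevent time exponent $\beta$ between $1$ and $2$. Vajna, T\'oth and Kert\'esz proposed to couple such lists on a network and to treat rare interactions as a perturbation. We determine when this is possible, in continuous time and on every connected network of bounded degree. In the simplest version, a message advances the recipient's own messaging task by one place with probability $\eps$. If $\beta\le 3/2$ and $\eps$ is small, the exponents of the isolated list persist, and the time that information needs to reach an individual is exponential in the distance. If $\beta>3/2$, every $\eps>0$ sustains activity at a positive rate. For small $\eps$ this rate is of order $\eps^{(2-\beta)/(2\beta-3)}$, information covers long distances at a speed of order $\eps^{1/(2\beta-3)}$, and the interevent time exponent in a network of $n$ individuals is $1+n(\beta-1)$. We obtain the threshold and the exponents for promotions of any power-law size. For arbitrary positive decreasing priorities, two coupled individuals stay active if and only if the priority distribution has a finite mean.
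\end{abstract}

\section{Introduction}

Human communication comes in bursts. The times between the messages of one person are often power-law distributed, with exponents near $1$ for e-mail and near $3/2$ for letters \cite{Bar,OB}. A main reason for modelling these time series is that they control how fast information and viruses move through a social network \cite{Slow}. For this purpose a model of one person is not enough, because people answer each other.

Vajna, T\'oth and Kert\'esz \cite{VTK} analysed a model of one person, which they attribute to Song and Wang. A position of a task list is drawn from a fixed priority distribution, and the task found there is executed and moved to the front. For an infinite list with priorities decaying as $x^{-\sigma}$, they found the interevent time exponent $\beta=2-1/\sigma$ and the autocorrelation exponent $\alpha=2-\beta$. They closed by proposing that the activity of an individual should modify the lists of her neighbours. They suggested that information flow could be approached through the single list, provided that this effect is rare and acts as a perturbation. Here we give a sharp criterion for this proviso, and find the exponents on both sides of it.

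Interactions have been studied in the different queueing model of Barab\'asi. Oliveira and V\'azquez \cite{OV} simulated two queues with a joint task and found new exponents. Networks of such queues, and spreading on them, were examined in \cite{MGK,MGV}, and an absorbing transition for adaptive queues was reported recently \cite{Vaz}. Another line of work assumes that the bursty timings are independent across the network \cite{HK,Jo}. Rigorous results of this kind concern heavy-tailed passage times \cite{MP}, sublinear spreading along edges activated by renewal processes \cite{HUVV}, and a critical graph size for the contact process with heavy-tailed recoveries \cite{FGS}. In our setting the timings excite each other. To our knowledge, no rigorous criterion for the relevance of this feedback was known.

Section \ref{sec:model} defines the model and states the results. Sections \ref{sec:act}, \ref{sec:iet} and \ref{sec:flow} treat the activity, the interevent times and the flow of information. Section \ref{sec:ext} drops the power-law assumption. The three main estimates are proved in the appendix. Monotone couplings, drift inequalities and path counting are used as standard tools.

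\section{The model}\label{sec:model}

Let $G$ be a connected graph with $2\le |G|\le\infty$ vertices and degrees at most $\Delta$. Each vertex $v$ has an infinite list containing one task of the observed type, say sending a message. Its position is $X_v\in\{1,2,\dots\}$. The priorities $w_1\ge w_2\ge\dots>0$ sum to one. We write $w(x)=w_x$ and $Q_x=\sum_{y>x}w_y$. A \emph{promotion rule} is a non-decreasing map $\phi$ on positions, with $\phi(1)=1$ and $\phi(x)<x$ for $x\ge2$.

Each individual chooses from her list at rate one. When $X_v=x$, two transitions are possible at $v$.
\begin{itemize}
\item At rate $Q_x$ a later task moves to the front, and $X_v$ becomes $x+1$.
\item At rate $w_x$ the observed task is executed. We call this an \emph{event} at $v$. Then $X_v$ becomes $1$, and each neighbour $u$ is \emph{promoted} independently with probability $\eps$, which means that $X_u$ becomes $\phi(X_u)$.
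\end{itemize}
For $\eps=0$ these are independent copies of the model of \cite{VTK}, run in continuous time. Except in theorem \ref{th:gen} and section \ref{sec:ext}, we assume
\begin{equation}\label{eq:P}
w_x\asymp x^{-\sigma},\qquad x-\phi(x)\asymp x^{\kappa}\quad(x\ge2),\qquad \sigma>1,\quad 0\le\kappa\le1 .
\end{equation}
Advancing by one place has $\kappa=0$, and moving to the front has $\kappa=1$. The symbol $\asymp$ means equality up to constant factors. Unless stated otherwise, these factors and the positive constants $c,C,\eps_0$ depend only on $w$, $\phi$ and $\Delta$. Put
\[
\theta=1-1/\sigma=\beta-1,\qquad \omega=\sigma+\kappa-2 .
\]

By default the process starts from the \emph{front state} $X\equiv1$. We study three observables.
\begin{itemize}
\item $N_v(t)$ counts the events at $v$ in $(0,t]$. The \emph{activity} is $a_v(t)=\frac{d}{dt}\E N_v(t)=\E w(X_v(t))$. We shall see that it decreases to a limit $\rho_v$. For an isolated individual we write $U(t)$ for $\E N_v(t)$ and $a^0(t)$ for $a_v(t)$. The function $a^0$ is the continuous-time form of the autocorrelation function of \cite{VTK}.
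\item $F_{v,t}(s)$ is the mean number of events at $v$ in $(0,t]$ that are followed by an interevent time longer than $s$, divided by $\E N_v(t)$. In a stationary state it does not depend on $t$ and is written $F_v(s)$. An interevent time exponent $\beta'$ means that this function is of order $s^{1-\beta'}$.
\item At time zero only the vertex $o$ has a piece of information. An informed vertex passes it to all its neighbours at its next event, whether or not they are promoted. The time at which $v$ is informed is $\cT_{ov}$, and $d$ is the graph distance from $o$ to $v$.
\end{itemize}

A heuristic count explains the role of $\omega$. By time $t$ an isolated task has sunk to depth $t^{1/\sigma}$, while a neighbour has had $t^\theta$ events. These would advance the task by $\eps t^{\theta+\kappa/\sigma}$ places, a fraction $\eps t^{\omega/\sigma}$ of its depth. The theorems show that this count remains correct when all feedback through the network is included.

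\begin{theorem}\label{th:sub}
Assume \eqref{eq:P} and $\omega\le0$. There is $\eps_0>0$ such that the following hold for $\eps\le\eps_0$.
\begin{itemize}
\item[(a)] The system can be coupled to independent isolated individuals so that all their events are events of the system. For $t\ge1$ we have $a_v(t)\asymp t^{-1/\sigma}$ and $U(t)\asymp t^\theta$, and the mean number of additional events satisfies
\[
\E N_v(t)-U(t)\le C\eps t^{\theta}.
\]
If $\omega<0$, the bound improves to $C\eps t^{\theta-c}$.
\item[(b)] $F_{v,t}(s)\asymp s^{-\theta}$ for $1\le s\le ct$.
\item[(c)] $\PP(e^{cd}\le\cT_{ov}\le e^{Cd})\ge1-2e^{-d}$ for $d\ge C$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:sup}
Assume \eqref{eq:P}, $\omega>0$ and $0<\eps\le1$. Then $\rho_v>0$ if and only if $|G|>1/\theta$. Put $T=\eps^{-\sigma/\omega}$. There is $\eps_0>0$ such that the following hold when $|G|>1/\theta$ and $\eps\le\eps_0$.
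\begin{itemize}
\item[(a)] $a_v(t)\asymp (t\wedge T)^{-1/\sigma}$ for $t\ge1$. The process converges in law to a stationary state, in which events occur at rate $\rho_v\asymp\eps^{1/\omega}$.
\item[(b)] In this state $F_v(s)\asymp s^{-\theta}$ for $1\le s\le cT$. If $|G|=n<\infty$, then
\begin{equation}\label{eq:cross}
F_v(s)\asymp s^{-\theta}(1+s/T)^{-(n-1)\theta}\qquad(s\ge1),
\end{equation}
with constants that may also depend on $n$. If $G$ is infinite, the upper bound in \eqref{eq:cross} holds for every $n$.
\item[(c)] $\PP(cTd\le\cT_{ov}\le CTd)\ge1-C/d$ for $d\ge C\log(1/\eps)$.
\item[(d)] If $|G|=n<\infty$, then $a_v(t)-\rho_v\asymp t^{1-n\theta}$ for $t\ge1$, with constants that may also depend on $n$ and $\eps$.
\end{itemize}
\end{theorem}

The boundary $\omega=0$ lies at $\beta=2-1/(2-\kappa)$. For $\kappa=0$ this is $\beta=3/2$, and above it the condition $|G|>1/\theta$ holds automatically. For $\kappa=1$ every $\beta\in(1,2)$ falls under theorem \ref{th:sup}.

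The last theorem needs no power law. It uses two functions that appear in all the proofs:
\[
h(x)=1/Q_{x-1},\qquad D(x)=h(x)-h(\phi(x)).
\]

\begin{theorem}\label{th:gen}
Let $w$ be any positive non-increasing priority distribution, $\phi$ any promotion rule, and $0<\eps\le1$.
\begin{itemize}
\item[(a)] If $|G|=2$, then $\rho_v>0$ if and only if $\sum_x xw_x<\infty$. When this sum is finite, $\rho_v>0$ on every network.
\item[(b)] If $\eps\Delta\sup_xD(x)<1$, then $\rho_v=0$.
\end{itemize}
\end{theorem}

\section{Activity}\label{sec:act}

\subsection{Monotonicity and the isolated list}

We use the usual graphical construction of particle systems \cite{Lig}. Each vertex has an \emph{event clock} and a \emph{shift clock}. These are independent Poisson processes of rate one, and their rings carry independent uniform marks in $[0,1]$. At position $x$, an event ring acts if its mark is at most $w_x$, and a shift ring acts if its mark is at most $Q_x$. Each event ring also carries an $\eps$-coin for each neighbour. Rates and degrees are bounded, so the history of a vertex over a finite time depends almost surely on finitely many clocks.

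Run two systems on the same clocks, with $X(0)\le X'(0)$, and let $X'$ use only some of the edges. Since $w$ and $\phi$ are monotone, every ring preserves the order. Hence
\begin{equation}\label{eq:mono}
X(t)\le X'(t)\ \text{ for all }t,\quad\text{and every event of $X'$ is an event of $X$.}
\end{equation}
Deleting all edges gives the \emph{isolated copies} $X^0_v$, with event counts $N^0_v$. They provide the coupling in theorem \ref{th:sub}(a). The front state is the most active initial state. Started from it, $X(t)$ is stochastically increasing in $t$. Therefore $a_v$ is non-increasing, and
\begin{equation}\label{eq:sand}
a^0(t)\le a_v(t)\le \E N_v(t)/t .
\end{equation}

Let $\Xi_v(m,s)$ count the shift rings at $v$ in $(0,s]$ with mark at most $Q_m$. It is Poisson with mean $sQ_m$. It bounds the number of shifts from positions $x\ge m$, so $X_v\le m+\Xi_v(m,s)$ on $[0,s]$ if $X_v(0)\le m$. Under \eqref{eq:P} we have $Q_m\asymp m^{1-\sigma}$. Thus, for real $m\ge X_v(0)\vee s^{1/\sigma}$,
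\begin{equation}\label{eq:grow}
\E\sup_{r\le s}X_v(r)\le Cm,\qquad \PP\Big(\sup_{r\le s}X_v(r)>\lambda m\Big)\le e^{-\lambda m/2}\quad(\lambda\ge C).
\end{equation}
This bound uses only the shift clock. Independently of that clock, event rings with mark at most $w(\lceil\lambda m\rceil)$ arrive at a rate of order $(\lambda m)^{-\sigma}$. So, for fixed $K,n\ge1$ and all $m\ge1$:
\begin{equation}\label{eq:slot}
\parbox{0.84\textwidth}{if $X_v(0)\le Km$, the isolated copy has an event in any given subinterval of $(0,m^\sigma]$ of length $m^\sigma/n$ with probability at least $c(K,n)>0$.}
\end{equation}

The function $h$ satisfies $h(1)=1$ and
\begin{equation}\label{eq:harm}
Q_x\,(h(x+1)-h(x))=w_xh(x).
\end{equation}
The clocks of $v$ therefore give $h(X_v)$ the drift $w(X_v)$, which is exactly the event rate. Adding the promotions, we obtain a balance equation, valid for any $w$ and $\phi$:
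\begin{equation}\label{eq:bal}
\E N_v(t)=\E h(X_v(t))-1+\eps\sum_{u\sim v}\E\int_0^tD(X_v)\,w(X_u)\,dr .
\end{equation}
All terms are finite, because by \eqref{eq:harm} the upward drift of $h(X_v)$ is at most $h(X_v)$. In particular $\E h(X_v^0(t))=1+U(t)$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:extra}
\E N_v(t)-U(t)\le\eps\sum_{u\sim v}\E\int_0^tD(X_v)\,w(X_u)\,dr .
\end{equation}
Under \eqref{eq:P} we have
\begin{equation}\label{eq:D}
h(x)\asymp x^{\sigma-1},\qquad D(x)\le Cx^\omega .
\end{equation}
For $\phi(x)\ge x/2$ the second bound follows from $h(y+1)-h(y)\asymp y^{\sigma-2}$. Otherwise $x^\kappa\ge cx$, and we use $D\le h$.

We shall also need an elementary fact. Let $f\ge0$ be non-increasing, with $f(s)\le Cs^{-p}$ and $0<p<1$. Since $Bsf(s)\ge\int_0^{Bs}f-\int_0^sf$, for a large constant $B$ we have
\begin{equation}\label{eq:taub}
\int_0^{Bs}f\ge c(Bs)^{1-p}\quad\Longrightarrow\quad f(s)\ge c's^{-p}.
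\end{equation}

Let $S_x(s)$ be the probability that an isolated individual started at $x$ has no event up to time $s$, and put $S=S_1$. The next lemma recovers the exponents of \cite{VTK} with bounds that are uniform in $x$. It rests on the same decomposition into holding times.

\begin{lemma}\label{l:free}
For any $w$, $S_x(s)$ is non-decreasing in $x$ and $S_x(s)/h(x)$ is non-increasing in $x$. Under \eqref{eq:P},
\[
S_x(s)\asymp1\wedge(x^\sigma/s)^\theta\quad(s>0),\qquad a^0(t)\asymp t^{-1/\sigma},\quad U(t)\asymp t^\theta\quad(t\ge1).
\]
\end{lemma}

\begin{proof}
Before its first event, the task stays at $y$ for an exponential time of rate $Q_{y-1}$, and then moves to $y+1$ with probability $Q_y/Q_{y-1}$. Let $R$ be the pure birth process with these holding times and $R_0=x$. The probabilities telescope, so
\begin{equation}\label{eq:birth}
S_x(s)/h(x)=\E\,Q_{R_s-1}=\tfrac{d}{ds}\E R_s .
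\end{equation}
This is non-increasing in $x$ and in $s$. The monotonicity of $S_x$ itself follows from \eqref{eq:mono}.

As in \eqref{eq:grow}, $\E R_s\le Cm$ with $m=x\vee s^{1/\sigma}$. By Markov's inequality \eqref{eq:birth} is at least $cm^{1-\sigma}$. By monotonicity in $s$ it is at most $Cm/s$. This proves the estimate on $S_x$.

Decomposing at the last event gives $1=S(t)+\int_0^ta^0(r)S(t-r)\,dr$. Hence $a^0(t)\le1/\int_0^tS$, and so $a^0(t)\le Ct^{-1/\sigma}$. Integrating the same identity gives $t\le(1+U(t))\int_0^tS$, so $1+U(t)\ge ct^\theta$. Now apply \eqref{eq:taub}.
\end{proof}

\subsection{Weak effective coupling}

For a time scale $t\ge1$ put
\[
M=\lceil t^{1/\sigma}\rceil,\qquad H=h(M)\asymp t^\theta,\qquad \gamma=M^{\omega\vee0}/H\le C,\qquad \tilde\eps(t)=\eps M^{\omega\vee0}.
\]
We call $\tilde\eps(t)$ the effective coupling. It equals $\eps$ if $\omega\le0$, and it is of order $(t/T)^{\omega/\sigma}$ if $\omega>0$. Let $\Pi_v(t)$ count the promotions of $v$ up to time $t$. The next two lemmas hold for every initial state and every finite set $\Lambda$ of vertices. They are proved in appendices \ref{a:exp} and \ref{a:win}.

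\begin{lemma}\label{l:exp}
Let $b>0$. If $\tilde\eps(t)$ is below a positive constant depending on $b$, then
\[
\E\exp\sum_{v\in\Lambda}\Big(\frac{N_v(5t)}{4H}+b\gamma\,\Pi_v(5t)\Big)\le C^{|\Lambda|},
\]
where $C$ does not depend on $b$. In particular, $\E N_v(t)\le Ct^\theta$.
\end{lemma}

\begin{lemma}\label{l:win}
Let $0<\delta\le1$, and let $t_v\in[t,3t]$ for $v\in\Lambda$. If $\tilde\eps(t)$ is below a positive constant depending on $\delta$, then
\[
\PP\big(\text{each $v\in\Lambda$ has an event in }(t_v,t_v+\delta t]\big)\le\big(C_*\delta^{1/\sigma}\big)^{|\Lambda|},
\]
where $C_*$ does not depend on $\delta$.
\end{lemma}

\begin{proof}[Proof of theorem \ref{th:sub}(a)]
Lemma \ref{l:exp} applies at all times. With \eqref{eq:sand} and lemma \ref{l:free} it gives $a_v(t)\asymp t^{-1/\sigma}$. Since $D$ is bounded, \eqref{eq:extra} gives the bound $C\eps t^\theta$.

Let $\omega<0$. We show that neighbours $u,v$ are seldom active together. Call a unit interval $(j-1,j]$ \emph{joint} if both have an event in it. Let $J(t)$ be the mean number of joint intervals in $(0,t]$. Fix integers $k\ge2$ and $s\ge1$. For $1\le i<k$, the period $(is,(i+1)s]$ contains a joint interval with probability at most $C_*^2i^{-2/\sigma}$, by lemma \ref{l:win}, provided that $\eps_0$ is small in terms of $k$. Restarting from the front state after the first joint interval of a period can only increase the count. Thus
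\[
1+J(ks)\le\Big(2+C_*^2\sum_{1\le i<k}i^{-2/\sigma}\Big)(1+J(s)).
\]
The sum is $o(k^\theta)$, so we can fix $k$ for which the bracket is at most $k^\theta/2$. Iteration gives $J(t)\le Ct^{\theta-c_1}$ for some $c_1>0$.

Given the state at time $r$, the interval $(\lceil r\rceil,\lceil r\rceil+1]$ is joint with probability at least $c\,w(X_u)w(X_v)$. Indeed, with probability $e^{-4}$ neither shift clock rings in $(r,r+2]$, and then neither event rate decreases. Hence $\E\int_0^tw(X_u)w(X_v)\,dr\le CJ(t+2)$. For every $m\ge1$ we have $D(x)\le Cm^\omega+Cm^\sigma w_x$. The right side of \eqref{eq:extra} is therefore at most $C\eps(m^\omega t^\theta+m^\sigma t^{\theta-c_1})$. Take $m=t^{c_1/(2\sigma)}$.
\end{proof}

\subsection{Self-sustained activity}

We begin with an obstruction that holds for any $w$, $\phi$ and $\eps$. Let $|G|=n<\infty$. Promotions require events. So, from a state $(x_v)$, the whole network is silent for a time $s$ with probability
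\begin{equation}\label{eq:silent}
\prod_vS_{x_v}(s)\ge S(s)^n .
\end{equation}
Truncate at length $s$ each silent period of the network that follows an event in $(0,t]$. These periods have total length at most $t+s$. Hence $\sum_v\E N_v(t)\int_0^sS^n\le t+s$, and
\begin{equation}\label{eq:null}
\sum_v\rho_v\le\Big(\int_0^\infty S(s)^n\,ds\Big)^{-1}.
\end{equation}
Under \eqref{eq:P} this gives $\rho_v=0$ when $n\theta\le1$.

For $\omega>0$ there is no other obstruction. Put $L=\eps^{-1/\omega}$, so that $T=L^\sigma$. The next lemma is proved in appendices \ref{a:ign} and \ref{a:ret}.

\begin{lemma}\label{l:sweep}
Let $\omega>0$, $0<\eps\le1$ and $1/\theta<|G|=n<\infty$. Order the vertices in any way. Let $W(t)$ be the time needed after $t$ for all of them to have events in this order. Then, for all $t\ge0$ and $y\ge1$,
\[
\PP(W(t)>yT)\le C_n\,y^{1-n\theta}.
\]
\end{lemma}

\begin{proof}[Proof of the criterion in theorem \ref{th:sup}, and of part (a)]
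Let $|G|>1/\theta$. Apply lemma \ref{l:sweep} to a connected subgraph with $\lfloor1/\theta\rfloor+1$ vertices that contains $v$, and use \eqref{eq:mono}. With probability at least $1/2$, the vertex $v$ has an event in $(t,t+CT]$. On average at least $U(T)$ further events follow within a time $T$. Since $a_v$ is non-increasing, $(C+1)Ta_v(t)\ge U(T)/2$. Thus $a_v(t)\ge c/L$ for all $t$ and all $\eps\in(0,1]$. Together with \eqref{eq:null}, this proves the criterion.

Lemma \ref{l:exp} applies for $1\le t\le cT$, and we choose $\eps_0$ so that $cT\ge1$. In this range \eqref{eq:sand} gives $a_v(t)\asymp t^{-1/\sigma}$. Monotonicity gives $a_v(t)\le C/L$ afterwards.

Lemma \ref{l:sweep} also bounds the time since the last event at $v$. With \eqref{eq:grow}, it shows that $X_v(t)/L$ is tight, uniformly in $t$, $v$, $G$ and $\eps$. The stochastically increasing laws of $X(t)$ therefore converge. The limit is stationary, since the dynamics depends continuously on the initial state in the product topology.
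\end{proof}

\section{Interevent time distribution}\label{sec:iet}

\subsection{The exponent of the single list}

After an event at $v$ we have $X_v=1$. Comparison with an isolated copy started at that moment gives
\begin{equation}\label{eq:Fup}
F_{v,t}(s)\le S(s)\le Cs^{-\theta}.
\end{equation}
For a lower bound, let $t_i$ be the event times at $v$, and put $\Sigma=\sum_{0<t_i\le t}(t_{i+1}-t_i)\wedge s$. The length of $\bigcup_{0<t_i\le t}[t_i,t_i+s]$ lies between $\Sigma$ and $\Sigma+s$. It can only decrease when events are deleted. By \eqref{eq:mono}, for any initial law,
\begin{equation}\label{eq:cover}
\E N_v(t)\int_0^sF_{v,t}\ \ge\ \E N^0_v(t)\int_0^sS\ -\ s .
\end{equation}
Suppose that $\E N_v(t)\asymp\E N_v^0(t)\asymp t^\theta$. Then $\int_0^sF_{v,t}\ge cs^{1-\theta}$ for $1\le s\le ct$. By \eqref{eq:Fup} and \eqref{eq:taub}, $F_{v,t}(s)\asymp s^{-\theta}$ for $1\le s\le c't$. This proves theorem \ref{th:sub}(b).

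The same argument with $t=T$ proves the first assertion of theorem \ref{th:sup}(b). Indeed, in the stationary state $\E N_v(T)=\rho_vT\asymp T^\theta$. Also $X_v(0)\le CL$ with probability at least $1/2$, so \eqref{eq:slot} gives $\E N_v^0(T)\ge cU(T/2)\ge cT^\theta$.

\subsection{The collective exponent}

We now prove \eqref{eq:cross}, working in the stationary state. Let $q_v(s)$ be the probability of no event at $v$ in $(0,s]$. The Palm--Khinchin formula for stationary point processes \cite{DVJ} states that $1-q_v(s)=\rho_v\int_0^sF_v$. For any finite $n$ with $1/\theta<n\le|G|$, lemma \ref{l:sweep} applied to a subgraph gives $q_v(s)\le C_n(s/T)^{1-n\theta}$. Therefore
\[
F_v(s)\le\frac{2q_v(s/2)}{\rho_vs}\le C_nT^{-\theta}(s/T)^{-n\theta}.
\]
With \eqref{eq:Fup}, this is the upper bound for both finite and infinite $G$.

Let $|G|=n<\infty$. By \eqref{eq:slot}, a vertex at position at most $m$ has on average at least $cU(m^\sigma)\ge cm^{\sigma-1}$ events in the next $2m^\sigma$ time units. Hence
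\[
\PP(X_u\le m)\le Cm\rho_u\le Cm/L .
\]
So, with probability at least $1/2$, all positions exceed $c_nL$ at time $0$ and $v$ has had an event in $(-CT,0]$. By \eqref{eq:silent} and lemma \ref{l:free}, for $s\ge T$,
\begin{equation}\label{eq:low}
\PP\big(\text{an event at $v$ in $(-CT,0]$, and none anywhere in $(0,s]$}\big)\ge c_n(s/T)^{-n\theta}.
\end{equation}
The left side is at most $CT\rho_vF_v(s)$. This gives the lower bound for $s\ge T$. Monotonicity of $F_v$ covers $cT\le s\le T$, which completes the proof of theorem \ref{th:sup}(b).

\subsection{Relaxation and the scaling law}

We prove theorem \ref{th:sup}(d). Here constants may depend on $n$ and $\eps$. Run $X$ from the front state, and a stationary process $X'$ on the same clocks after time $0$. Then
\[
a_v(t)-\rho_v=\E\big[w(X_v(t))-w(X'_v(t))\big].
\]
The integrand is non-negative, and it vanishes once $X'$ has visited the front state. By the remark at the end of appendix \ref{a:ret}, the probability of no such visit by time $t$ is at most $Ct^{1-n\theta}$. This is the upper bound.

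Let $q(s)$ be the stationary probability that the whole network is silent for a time $s$. It is convex, by the Palm--Khinchin formula for the pooled events. We have $q\le q_v$, and \eqref{eq:low} bounds $q(s)-q(s+CT)$ from below. Hence $q(s)\asymp s^{1-n\theta}$ for $s\ge1$.

Let $A$ be the event that $X'$ is silent in $(-Bt,0]$. It is independent of $X$. Given the past, $X'$ has an event in $(t,t+1]$ with probability at least $c\,w(X'_v(t))$. So
\[
\E[w(X'_v(t));A]\le C\big(q(Bt)-q(Bt+t+1)\big)\le \frac{C}{B}\,q(Bt/2).
\]
For a large constant $B$ this is at most $\rho_vq(Bt)/2$. Restricting the expectation to $A$ gives $a_v(t)-\rho_v\ge\rho_vq(Bt)/2$, as required.

A group of $n>1/\theta$ individuals thus has the interevent time exponent $\beta_n=1+n\theta$ and the relaxation exponent $\alpha_n=n\theta-1$. They satisfy $\beta_n-\alpha_n=2$. This is the form that the scaling law of \cite{VTK} takes for renewal processes with a finite mean.

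\section{Information flow}\label{sec:flow}

\subsection{Lower bounds on the arrival time}

Fix an integer $k\ge2$ so large that
\[
\eta:=\max\{C_*(2/k)^{1/\sigma},\,1/k\}\le(4e\Delta)^{-2}.
\]
For small $\eps_0$, lemma \ref{l:win} with $\delta=2/k$ applies to all $1\le t\le T_1$. Here $T_1=\infty$ if $\omega\le0$, and $T_1=cT\ge1$ if $\omega>0$. Define
\[
s_0=0,\qquad s_1=1,\qquad s_{j+1}=s_j+(s_j\wedge T_1)\quad(j\ge1).
\]
Cut each period $I_j=(s_j,s_{j+1}]$ into $k$ equal windows.

Assign a window in $I_j$ to each of $m$ distinct vertices. Given the history up to $s_{j-1}$, the probability that each has an event in its window is at most $\eta^m$. For $j\ge1$ this is lemma \ref{l:win} with $t=|I_{j-1}|$, since $|I_j|\le2|I_{j-1}|$. For $j=0$ it holds unconditionally, because each event clock must ring in a window of length $1/k$.

Suppose that $\cT_{ov}\le s_{\lfloor d/k\rfloor}$. Then the $d$ vertices of some self-avoiding path from $o$ have events at increasing times, all within the first $d$ windows. There are at most $\Delta^d$ paths, and at most $4^d$ non-decreasing assignments of windows. In each assignment, either the even or the odd periods contain at least $d/2$ of the vertices. Conditioning successively on those periods gives
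\[
\PP(\cT_{ov}\le s_{\lfloor d/k\rfloor})\le(4\Delta)^d\eta^{d/2}\le e^{-d}.
\]
If $\omega\le0$, then $s_j=2^{j-1}$ for $j\ge1$. If $\omega>0$, then $s_j\ge(j-\log_2T_1-2)T_1$. This proves the lower bounds in theorems \ref{th:sub}(c) and \ref{th:sup}(c).

\subsection{Upper bounds on the arrival time}

Let $o=v_0,\dots,v_d=v$ be a shortest path. For theorem \ref{th:sub}(c) we use only the isolated copies. Put $r_0=0$, and let $r_{i+1}$ be the first event of $X^0_{v_i}$ after $r_i$. Then $\cT_{ov}\le r_d$, and $r_i$ is independent of $X^0_{v_i}$. From $S_x\le h(x)S$ and $\E h(X^0_v(r))=1+U(r)$ we get
\[
\PP(r_{i+1}-r_i>s\mid r_i)\le(1+U(r_i))S(s)\le C\big((1+r_i)/s\big)^\theta .
\]
Hence $\E(1+r_d)^{\theta/2}\le C^d$, and Markov's inequality finishes the proof.

For theorem \ref{th:sup}(c), put $n_1=\lfloor3/\theta\rfloor+1$. Cut $v_0,\dots,v_{d-1}$ into consecutive blocks with between $n_1$ and $2n_1$ vertices. Allow promotions only inside the blocks. This makes the blocks independent, and by \eqref{eq:mono} it can only delay the information. The time at which the information reaches a block along the path is independent of that block. By lemma \ref{l:sweep}, the time to cross the block has conditional mean at most $CT$ and conditional second moment at most $CT^2$. Chebyshev's inequality for the sum of the centred crossing times gives $\PP(\cT_{ov}>CTd)\le C/d$.

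\section{Extension to arbitrary priorities}\label{sec:ext}

We prove theorem \ref{th:gen}. In particular, part (a) covers the exponential and stretched exponential priorities of \cite{VTK}.

Start the birth process in \eqref{eq:birth} at $1$, and put $m(s)=\E R_s$. Then $m'=S$ and $m(s)\to\infty$. The isolated interevent time thus has an infinite mean, so $U(t)=o(t)$. By \eqref{eq:extra},
\[
\big(1-\eps\Delta\sup D\big)\sup_v\E N_v(t)\le U(t),
\]
which proves part (b).

For part (a), Jensen's inequality and the mean holding times of $R$ give $\int S^2\le\sum_{x\ge0}Q_x$. Markov's inequality gives $S\ge\frac12Q_{\lfloor2m\rfloor}$, so $\int S^2\ge\frac12\int_1^\infty Q_{\lfloor2m\rfloor}\,dm$. Therefore
\[
\int_0^\infty S^2<\infty\quad\Longleftrightarrow\quad\sum_xxw_x<\infty .
\]
If both are infinite and $|G|=2$, then $\rho_v=0$ by \eqref{eq:null}.

Suppose that both are finite. Let $\mathcal L$ be the generator of the pair. The mean time to the first event from the state $(x,y)$ is $\Gamma(x,y)=\int S_xS_y$. By lemma \ref{l:free} it is finite and non-decreasing in each variable. Conditioning on the first transition shows that
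\[
\mathcal L\Gamma(x,y)\le-1+w_x\Gamma(1,y)+w_y\Gamma(x,1).
\]
We cancel the two positive terms by means of the promotions. Put
\[
g(y)=\eps^{-1}\sum_{i=2}^y\Gamma(1,i),\qquad V(x,y)=\Gamma(x,y)+g(x)+g(y).
\]
A promotion from $y\ge2$ lowers $g$ by at least $\Gamma(1,y)/\eps$, and it occurs at rate $\eps w_x$. Hence
\[
\mathcal LV\le-1+f(x)+f(y),\qquad f(y)=\eps^{-1}Q_y\Gamma(1,y+1)+\Gamma(1,1)\mathbf 1_{y=1}.
\]
By lemma \ref{l:free}, $Q_yS_{y+1}\le S\wedge Q_y$. Dominated convergence gives $f(y)\to0$. So $f(y)\le1/4+Cw_y$, with $C$ depending on $\eps$. Since $V\ge0$, Dynkin's formula and localisation yield
\[
t/2\le V(1,1)+C\big(\E N_u(t)+\E N_v(t)\big).
\]
By symmetry, $\rho_u=\rho_v>0$. Every vertex of a network lies on an edge, so \eqref{eq:mono} completes the proof.

\section{Conclusion}

For power-law priorities and promotions, the sign of $\sigma+\kappa-2$ decides whether rare interactions act as a perturbation. When it is negative and the coupling is weak, all but a vanishing fraction of the events are those of independent individuals. When it is zero, weak coupling still preserves the exponents. When it is positive, a network with more than $1/(\beta-1)$ members stays active at every coupling. At weak coupling the single list then describes it only up to times of order $T$. The exponents of the activity and of the speed are the same on all networks of bounded degree that are large enough to stay active. The final interevent time exponent depends on the network only through its size.

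Our estimates hold up to constant factors. We have not treated strong coupling for $\omega\le0$, unbounded degrees, or interactions that move several types of task. On infinite networks, the uniqueness of the stationary state and the exact decay of the interevent time distribution beyond $T$ remain open.

\appendix
\section{Appendix}

\subsection{Exponential moments: proof of lemma \ref{l:exp}}\label{a:exp}

By exhaustion and Fatou's lemma we may take $G$ finite. Put $\bar h(x)=h(x\wedge M)/H\in(0,1]$. By \eqref{eq:D} and the monotonicity of $\phi$, we have $\bar h(x)-\bar h(\phi(x))\le C\gamma$ for every $x$. Give $v$ the weight $\lambda_v=\frac12(2\Delta)^{-\mathrm{dist}(v,\Lambda)}$. Then $\sum_v\lambda_v\le|\Lambda|$, and $\lambda_u\le2\Delta\lambda_v$ for neighbours. We claim that
\[
\Psi(r)=\prod_v\big(1-\lambda_v\bar h(X_v(r))\big)\exp\Big\{\lambda_v\Big(\frac{N_v(r)}{2H}+2b\gamma\Pi_v(r)-2w_Mr\Big)\Big\}
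\]
is a supermartingale.

A promotion of $u$ multiplies $\Psi$ by at most $\exp(C_b\gamma\lambda_u)$, where $C_b$ depends on $b$. Recall that $\gamma\le C$ and $\eps\gamma=\tilde\eps/H$. Averaged over the coins, the promotions caused by one event at $v$ therefore multiply $\Psi$ by at most $\exp(C_b'\tilde\eps\lambda_v/H)$. For small $\tilde\eps$ this is at most $\exp(\lambda_v/(2H))$.

We have $\bar h(1)=1/H$ and $(1-\lambda_v/H)e^{\lambda_v/H}\le1$. So an event at $v$ from position $x$ multiplies $\Psi$ on average by at most $1/(1-\lambda_v\bar h(x))$. The two clocks of $v$ thus contribute at most
\[
\frac{\lambda_v\Psi}{1-\lambda_v\bar h(x)}\Big[w_x\bar h(x)-Q_x\big(\bar h(x+1)-\bar h(x)\big)\Big]
\]
to the drift. The bracket vanishes for $x<M$ by \eqref{eq:harm}, and it is at most $w_M$ for $x\ge M$. The term $-2w_Mr$ compensates for this, which proves the claim.

Finally, $\Psi(0)\le1$, $1-\lambda_v\bar h\ge e^{-2\lambda_v}$ and $w_Mt\le C$. The lemma follows from $\E\Psi(5t)\le1$. \qed

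\subsection{Events in prescribed windows: proof of lemma \ref{l:win}}\label{a:win}

Put $\ell=2\delta t$. Let $\zeta_v$ be the waiting time from $t_v$ to the next event at $v$, and let $Y_v=(1-\zeta_v/\ell)_+$. This variable is determined by time $5t$. It is at least $1/2$ on the event in the lemma. Let $g_v(r,x)$ be the mean of $Y_v$ for an isolated individual who is at $x$ at time $r$ and has had no event in $(t_v,r]$.

\emph{The initial value.} Let $p$ be the probability that an isolated individual started at $1$ has an event in $(t_v,t_v+\ell]$. Counting events in $(t_v,t_v+2\ell]$ gives $p(1+U(\ell))\le2\ell a^0(t)$. By lemma \ref{l:free} and \eqref{eq:mono},
\[
g_v(0,x)\le p\le\eta:=C\delta^{1/\sigma}.
\]

\emph{The effect of a promotion.} Condition on the time $s$ of the first event after $r$. Then $g_v(r,x)$ is the mean of $\psi(s)$, where
\[
\psi(s)=g_v(s,1)\quad(s\le t_v),\qquad \psi(s)=\big(1-(s-t_v)/\ell\big)_+\quad(s>t_v).
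\]
The function $g_v(t_v,\cdot)$ is non-increasing, and an isolated task started at $1$ is stochastically increasing in time. So $\psi$ is non-decreasing up to and across $t_v$. It decreases only on $(t_v,t_v+\ell)$, where its slope is $-1/\ell$.

By lemma \ref{l:free}, $0\le S_x-S_{\phi(x)}\le S_xD(x)/h(x)$. Integration by parts gives
\begin{align*}
g_v(r,\phi(x))-g_v(r,x)&=-\int_r^\infty(S_x-S_{\phi(x)})(s-r)\,d\psi(s)\\
&\le\frac{D(x)}{h(x)}\,\frac1\ell\int_0^\ell S_x\ \le\ \frac{D(x)}{h(x)}\big(1\wedge Ch(x)\ell^{-\theta}\big).
\end{align*}
For $x\le M$ this is at most $CD(x)\ell^{-\theta}$. For $x>M$ it is at most $Cx^{\kappa-1}\le CM^{\kappa-1}$. In both cases it is at most $C_1\delta^{-\theta}\gamma$.

\emph{The product.} In the interacting system, let $\mathcal M_v(r)=g_v(r,X_v(r))$ until the first event at $v$ after $t_v$, and let $\mathcal M_v(r)=Y_v$ from then on. Apart from promotions, $\mathcal M_v$ has zero drift. Put $b=C_1\delta^{-\theta}/\eta$. Then a promotion cannot increase $(\mathcal M_v+\eta)e^{-b\gamma\Pi_v}$. The clocks of $v$ affect the other vertices only through promotions, so the product of these factors over $\Lambda$ is a supermartingale. Its initial value is at most $(2\eta)^{|\Lambda|}$.

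It follows that the event in the lemma, intersected with $\{b\gamma\sum_{v\in\Lambda}\Pi_v(5t)\le|\Lambda|\}$, has probability at most $(4e\eta)^{|\Lambda|}$. Now apply lemma \ref{l:exp} with $Bb$ in place of $b$. The inequality in braces fails with probability at most $(Ce^{-B})^{|\Lambda|}$. This is at most $\eta^{|\Lambda|}$ when $B$ is large in terms of $\delta$. \qed

\subsection{One event wakes the network}\label{a:ign}

In the rest of the appendix $\omega>0$, $0<\eps\le1$ and $|G|=n<\infty$. Constants may depend on $n$, but not on $\eps$. Write $Z=\max_vX_v$.

\begin{lemma}\label{l:ign}
There is $\delta>0$ with the following property. Let $z\ge1$, let $Z(0)\le zL$, and suppose that some task starts at position $1$. With probability at least $1-Cz^{-\delta}$, we have $Z\le z^{1-\delta}L$ at some time up to $nz^{\sigma(1-\delta)}T$.
\end{lemma}

\begin{proof}
Choose $0<\eta<1/2$ with $(1-2\eta)(1+\omega)\ge1+\eta\sigma+\eta$. This is possible because $\omega>0$. Put
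\[
\ell=z^{1-\eta}L,\qquad m=\lceil z^{1-2\eta}L\rceil,\qquad k=\lceil m^{\sigma-1}\rceil .
\]
Since $\eps=L^{-\omega}$ and $m^\kappa\le2zL$, we have
\begin{equation}\label{eq:scales}
\eps km^\kappa\ge Lz^{1+\eta\sigma+\eta},\qquad \eps k\ge z^\eta/2,\qquad \E\,\Xi_v(m,n\ell^\sigma)\le CLz^{1+\eta\sigma}.
\end{equation}
Let $r_v$ be the first time that $X_v\le m$. Suppose that $u\sim v$, $r_u\le(n-1)\ell^\sigma$ and $r_v>r_u+\ell^\sigma$. Then one of three things happens.
\begin{enumerate}
\item The vertex $u$ has fewer than $k$ events in $(r_u,r_u+\ell^\sigma]$. Compare it with an isolated copy, truncate the waiting times at $\ell^\sigma$, and use Markov's inequality. The probability is at most
\[
\ell^{-\sigma}\int_0^{\ell^\sigma}(S_m+kS)\le C(m/\ell)^{\sigma-1}\le Cz^{-\eta(\sigma-1)}.
\]
\item The first $k$ events at $u$ after $r_u$ promote $v$ fewer than $\eps k/2$ times. By Chebyshev's inequality the probability is at most $4/(\eps k)\le8z^{-\eta}$.
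\item The vertex $v$ is promoted at least $\eps k/2$ times before $r_v$ and by time $n\ell^\sigma$. Each of these promotions lowers $X_v$ by at least $cm^\kappa$. Hence $c\eps km^\kappa/2\le zL+\Xi_v(m,n\ell^\sigma)$. By \eqref{eq:scales} the probability is at most $Cz^{-\eta}$.
\end{enumerate}
Exclude these possibilities on every edge of a spanning tree, rooted at a vertex that starts at $1$. Then $r_v\le(n-1)\ell^\sigma$ for all $v$. At time $n\ell^\sigma$ we therefore have $X_v\le\lceil\ell\rceil+\Xi_v(\lceil\ell\rceil,n\ell^\sigma)$. The right side has mean at most $C\ell$, so it exceeds $z^{1-\eta/2}L$ with probability at most $Cz^{-\eta/2}$. Take $\delta=\eta\min\{1/2,\sigma-1\}$.
\end{proof}

\begin{lemma}\label{l:box}
There are $K\ge1$ and $\delta'>0$ with the following property. Let $\tau_*$ be the hitting time of $\{Z\le KL\}$, and let $B,y\ge1$. If $Z(0)\le By^{1/\sigma}L$ and some task starts at position $1$, then $\PP(\tau_*>yT)\le C_By^{-\delta'}$.
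\end{lemma}

\begin{proof}
Put $p=\theta/2$. We first show that, for a suitable $K$ and any state with $Z\le zL$,
\begin{equation}\label{eq:mom}
\E(\tau_*/T)^{p/\sigma}\le Cz^p .
\end{equation}
Let $A$ be large, and start from $Z=zL>KL$. Run a \emph{stage}, which ends when $Z\le zL/2$ or at time $2Az^\sigma T$, whichever comes first. Let $z'L$ be the final value of $Z$.

By lemma \ref{l:free}, an event occurs before $Az^\sigma T$ except with probability $CA^{-\theta}$. By \eqref{eq:grow}, the supremum of $Z$ up to $2Az^\sigma T$ has mean at most $CA^{1/\sigma}zL$. It therefore exceeds $AzL$ with probability at most $CA^{-\theta}$. At the first event apply lemma \ref{l:ign}, with $Az$ in place of $z$. If $K$ is large in terms of $A$, we obtain $\PP(z'>z/2)\le CA^{-\theta}$. H\"older's inequality gives
\[
\E(z'/z)^p\le2^{-p}+CA^{p/\sigma}A^{-\theta(1-p)}=2^{-p}+CA^{-\theta/2}.
\]
Fix $A$ so that the right side is some $\lambda<1$, and then fix $K$.

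Repeat the stages until $Z\le KL$ at the end of one of them. If $z_iL$ are their initial values, then $\E\sum_iz_i^p\le z^p/(1-\lambda)$. Also $\tau_*\le2AT\sum_iz_i^\sigma$. Since $p/\sigma<1$, this proves \eqref{eq:mom}.

For the lemma we may assume that $y$ is large in terms of $B$. By lemma \ref{l:ign}, $Z$ falls below $C_By^{(1-\delta)/\sigma}L$ before time $yT/2$, except with probability $C_By^{-\delta/\sigma}$. By \eqref{eq:mom}, the remaining time exceeds $yT/2$ with probability at most $C_By^{-\delta p/\sigma}$.
\end{proof}

\subsection{Return times: proof of lemma \ref{l:sweep}}\label{a:ret}

Put $\nu=n\theta$. Start from any state with $Z\le KL$, and let $\tau$ be the first time $r\ge T$ at which $Z(r)\le KL$. We claim that
\begin{equation}\label{eq:cycle}
\PP(\tau>yT)\le Cy^{-\nu}\qquad(y>0).
\end{equation}
The reason is that any event is likely to end the excursion, so a long excursion requires all $n$ individuals to be silent.

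For $j\ge0$ let $p_j=\PP(\tau>2^jT)$, and let $E_j$ mean that some event occurs in $(2^jT,2^{j+1}T]$. Put
\[
Y_j=1\vee\frac{\sup_{r\le2^{j+2}T}Z(r)}{2^{j/\sigma}L}.
\]
By \eqref{eq:grow}, $\E[Y_j^{\sigma\nu};Y_j>B]\le C\exp(-2^{j/\sigma})$ for a large constant $B$. Applying lemma \ref{l:box} at the first event after $2^jT$ then gives
\begin{equation}\label{eq:Yj}
\E\big[Y_j^{\sigma\nu};\,E_j,\ \tau>2^{j+2}T\big]\le Cp_j2^{-j\delta'}+C\exp(-2^{j/\sigma}).
\end{equation}

Fix $J\ge2$. Split $\{\tau>2^JT\}$ according to the largest $j\le J-2$ for which $E_j$ occurs. For this $j$ we have $\tau>2^{j+2}T$, and the network is silent in $(2^{j+2}T,2^{J-1}T]$. Given the history up to $2^{j+2}T$, this silence has probability at most $CY_j^{\sigma\nu}2^{(j-J)\nu}$. This follows from \eqref{eq:silent} and lemma \ref{l:free} when $j\le J-4$, and is trivial otherwise. If there is no such $j$, the network is silent in $(T,2^{J-1}T]$. In the same way, this has probability at most $C2^{-J\nu}$. Using \eqref{eq:Yj}, we find
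\[
2^{J\nu}p_J\le C+C\sum_{j\le J-2}2^{-j\delta'}\,2^{j\nu}p_j .
\]
Since $\sum_j2^{-j\delta'}<\infty$, the discrete Gronwall inequality shows that $2^{J\nu}p_J$ is bounded. This proves \eqref{eq:cycle}.

Now let $\nu>1$, and start from the front state. Divide time into cycles by
\[
\tau_0=0,\qquad \tau_{i+1}=\inf\{r\ge\tau_i+T:\ Z(r)\le KL\}.
\]
The starting times are at least $T$ apart. Sum \eqref{eq:cycle} over the cycles that start before $t$. This shows that the probability that no cycle starts in $[t,t+yT/2]$ is at most
\[
C\sum_{j\ge0}(y/2+j)^{-\nu}\le Cy^{1-\nu}.
\]

Cut the first $T$ time units of a cycle into $n$ equal intervals. Call the cycle \emph{successful} if, for each $i$, the $i$th vertex has an event in the $i$th interval. Apply \eqref{eq:slot} to independent isolated copies started at the beginning of the cycle. It shows that success has conditional probability at least $c$, given the past.

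Number the cycles that start at or after $t$ by $i=1,2,\dots$. Suppose that they last more than $yT/2$ in total, up to and including the first success. Then, for some $i$, the first $i-1$ cycles fail and the $i$th lasts more than $yT/(4i^2)$. By \eqref{eq:cycle}, this has probability at most
\[
C\sum_{i\ge1}(1-c)^{i-1}(4i^2/y)^{\nu}\le Cy^{-\nu}.
\]
The last two bounds prove lemma \ref{l:sweep}. \qed

\medskip
\noindent\emph{Remark.} One may instead call a cycle successful if it visits the front state in its first $T$ time units. The set $\{Z\le KL\}$ is finite, so this has probability at least some $c(\eps)>0$. The same proof bounds the probability of no visit to the front state in $[t,t+s]$ by $C(\eps)s^{1-\nu}$. The bound is uniform in $t$, so it also holds in the stationary state.

\end{document}
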